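\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\def\rbb{\mathbb{R}}
\def\trp{^{\top}}
\def\diag{{\rm diag}}
\def\half{\frac{1}{2}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Near Optimal Rates of Time Averaged Consensus in Positive Energy Distributed Coherent Quantum Observers on Any Connected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper studies how quickly a direct coupled distributed quantum observer can reach time averaged consensus on a scalar variable of a quantum plant with zero Hamiltonian. The observer is a time invariant linear network on a connected graph with $N$ nodes and diameter $\Delta$, and one node is coupled to the estimated variable. The observer Hamiltonian matrix is positive definite, and its norm and the back-action on the plant are at most one. We construct an observer whose error at every node, after averaging over any time $T$, is at most $25T^{-1}\sum_{r=1}^{\Delta}P(r)^{1/4}$, where $P(r)$ is the $r$th packing number of the graph. We prove that no observer in this class improves the coefficient of $1/T$ by more than a factor of order $1+\ln\Delta$. For several families of graphs, the optimal coefficient is found up to constants. On expanders it has order $N^{1/4}$, whereas the earlier Laplacian designs give order at least $N^{1/2}$.
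\end{abstract}

\section{Introduction}
A basic question about a consensus network is how its best achievable performance depends on the underlying graph; e.g., see \cite{XB04,BJMP12,OZ21}. Consensus problems also arise in quantum networks; see \cite{MST15}. One such problem is to design a coherent observer, that is, a quantum system whose variables estimate those of a quantum plant without measurement; e.g., see \cite{MJP16,PET14}. When the observer has many elements, it is important to know how the time needed for all of them to agree grows with the network.

Our starting point is the paper \cite{PET15} of Petersen. Its main theorem states that, for a plant with zero Hamiltonian, a suitably tuned chain of harmonic oscillators reaches consensus on a plant variable in a time averaged sense. The construction was extended to general connected graphs in \cite{PET15b,PET17}, and an optical implementation of a modified chain was given in \cite{PH17}. Other plants were treated in \cite{PH16,PET17b}, and mean square optimization with a back-action penalty was studied in \cite{VP18}. In the network results, convergence follows from the positive definiteness of the observer Hamiltonian. This argument gives an error of order $1/T$ for the averaging time $T$. However, it does not determine how the coefficient of $1/T$ depends on the graph or how small it can be made.

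In this paper, we determine the best coefficient $K(G)$ for every connected graph $G$, to within a logarithm of its diameter $\Delta$. We keep the plant of \cite{PET15} and its coupling to a single node. We allow all time invariant linear observers with a positive definite Hamiltonian, subject to a normalization of this Hamiltonian and of the back-action. If $P(r)$ is the largest number of nodes with mutual distances at least $r$, then Theorems \ref{T1} and \ref{T2} give
\begin{equation}
\label{main}
\frac{1}{21}\max_{1\le r\le\Delta}rP(r)^{1/4}\le K(G)\le 25\sum_{r=1}^{\Delta}P(r)^{1/4}.
\end{equation}
The upper bound is achieved by an explicit observer with one oscillator per node, while the lower bound holds for any number of oscillators per node. On complete graphs, hypercubes and expanders with $N$ nodes, both bounds have order $N^{1/4}$. Under the same constraints, every tuning of the observers in \cite{PET15,PET15b} has a coefficient of at least $\half N^{1/2}$. We also find the exact order of $K(G)$ for lattices of each dimension coupled to the plant at a corner. In addition, Theorem \ref{T3} gives a finite time lower bound when the coupling and the output gains are bounded instead of the back-action.

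Several of the tools come from other areas. The nested nets in our construction are those of the chaining method of Kolmogorov, Dudley and Pisier; see \cite{LT91}. Spanning trees weighted according to their subtrees were used to speed up Markov chains in \cite{OZ21}. The lower bound uses the IMS localization formula \cite{CFKS87} in the manner of a Caccioppoli inequality. Also, the squared inverse Laplacian and the critical dimension four are familiar from classical second order consensus networks driven by noise; see \cite{BJMP12,YYZP17}.

\section{Quantum Systems}
We use the closed linear quantum system models of \cite{JNP08,PET15}. Such a system has a vector $x$ of position and momentum operators, arranged in pairs, which satisfies
\[
[x,x\trp]=2i\Theta,~~\Theta=\diag(J,\ldots,J),~~
J=\left[\begin{array}{cc}0&1\\-1&0\end{array}\right].
\]
A Hamiltonian $\half x\trp Rx$, with $R$ real and symmetric, generates the dynamics $\dot x=Ax$ with $A=2\Theta R$. In the vacuum state, $x$ has zero mean and identity symmetrized covariance.

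\begin{remark}
\label{R1}
If $R>0$, then $A$ is non-singular and $R^{1/2}AR^{-1/2}$ is skew-symmetric. Hence $e^{At}$ preserves the norm $\|R^{1/2}\cdot\|$. In particular, both $e^{At}$ and $\int_0^te^{A\tau}d\tau=A^{-1}(e^{At}-I)$ are bounded in $t$.
\end{remark}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\delta_i$ is the $i$th unit vector and $\one$ is the vector of ones. For a matrix $M>0$, we write $\|f\|_M=(f\trp Mf)^{1/2}$.

\section{Direct Coupling Distributed Coherent Quantum Observers on a Graph}
The quantum plant is a single oscillator with variables $x_p=(q_p,p_p)\trp$. As in \cite{PET15}, its Hamiltonian is zero, so that $A_p=0$. The variable to be estimated is $z_p=C_px_p$, where $0\ne C_p\in\rbb^{1\times2}$.

Let $G$ be a connected undirected graph on the nodes $1,\ldots,N$, where $N\ge2$, with graph distance $d(i,j)$ and diameter $\Delta$. Each node carries a finite number of oscillators, and $x_o$ is the vector of all their variables. An {\em observer on $G$} is specified by
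\begin{equation}
\label{obs}
\mathcal{H}_o=\half x_o\trp R_ox_o,~~
\mathcal{H}_c=-z_p\,b\trp x_o,~~
z_{oi}=c_i\trp x_o.
\end{equation}
Here, the $(i,j)$ block of the real symmetric matrix $R_o$ is zero whenever $d(i,j)>1$. The real vector $b$ is supported on node $1$, and the real vector $c_i$ is supported on node $i$.

The operator $z_p$ commutes with the total Hamiltonian $\mathcal{H}_o+\mathcal{H}_c$ and is therefore constant. The observer variables obey
\begin{equation}
\label{dyn}
\dot x_o=A_ox_o-2\Theta bz_p,\qquad A_o=2\Theta R_o.
\end{equation}
The time averaged error at node $i$ is
\[
e_i(T)=\frac1T\int_0^T(z_{oi}(t)-z_p)dt,
\]
which is a linear combination of $z_p$ and the entries of $x_o(0)$.

\begin{definition}
An observer on $G$ achieves {\em time averaged consensus} if the coefficients of every $e_i(T)$ tend to zero as $T\to\infty$. It is {\em admissible} if, in addition, $0<R_o\le I$.
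\end{definition}

The first condition is that of \cite{PET15}. The bound $R_o\le I$ fixes the unit of time.

Suppose that $R_o>0$, and define $v=R_o^{-1}b$ and
\begin{align}
y_i(T)&=\int_0^Te^{A_o\trp t}c_i\,dt\nonumber\\
&=\half(e^{A_o\trp T}-I)\Theta R_o^{-1}c_i.\label{y}
\end{align}
The solution of (\ref{dyn}) is $x_o(t)=vz_p+e^{A_ot}(x_o(0)-vz_p)$, and so
\[
e_i(T)=(c_i\trp v-1)z_p+\frac1Ty_i(T)\trp(x_o(0)-vz_p).
\]
By Remark \ref{R1}, $y_i(T)$ is bounded. Hence, time averaged consensus is equivalent to
\begin{equation}
\label{cons}
c_i\trp R_o^{-1}b=1\quad\mbox{for }i=1,\ldots,N.
\end{equation}
We measure the error of an admissible observer by the largest norm of the coefficient vectors of the $e_i(T)$:
\[
\varepsilon(T)=\frac1T\max_i\left(\|y_i(T)\|^2+(y_i(T)\trp v)^2\right)^{1/2}.
\]
If the observer starts in the vacuum state and $\langle z_p^2\rangle=1$, then $\varepsilon(T)=\max_i\langle e_i(T)^2\rangle^{1/2}$. The first term is the quantum noise and the second is the bias.

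Replacing $b$ by $\kappa b$ and each $c_i$ by $c_i/\kappa$ preserves (\ref{cons}) and divides the noise by $\kappa$. A comparison of observers must therefore account for the strength of the coupling. We define the {\em back-action} to be
\[
\gamma=b\trp R_o^{-1}b.
\]
If $z_p=q_p$, then $\dot p_p=2b\trp x_o$, so the plant momentum drifts at the average rate $2\gamma z_p$. Also, completing the square gives $\mathcal{H}_o+\mathcal{H}_c\ge-\half\gamma z_p^2$.

\begin{definition}
The {\em optimal consensus coefficient} $K(G)$ is the infimum of $\sup_{T>0}T\varepsilon(T)$ over all admissible observers on $G$ with $\gamma\le1$.
\end{definition}

A set of nodes is {\em $r$-separated} if its distinct members are at distance at least $r$ from each other. Let $P(r)$ be the largest size of such a set, and let
\[
s(G)=\max_{1\le r\le\Delta}rP(r)^{1/4},\quad
S(G)=\sum_{r=1}^{\Delta}P(r)^{1/4},
\]
where $r$ runs over integers. Since $P$ is non-increasing, $P(1)=N$ and $P(r)^{1/4}\le s(G)/r$, we have
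\begin{equation}
\label{sS}
\max\{\Delta,N^{1/4}\}\le s(G)\le S(G)\le(1+\ln\Delta)s(G).
\end{equation}

\section{Constructing a Near Optimal Distributed Coherent Quantum Observer}
The observer will have one oscillator at each node, and we collect the positions and momenta into vectors $q$ and $p$. As in \cite{PET15,PET15b}, it is built from a weighted Laplacian. However, we also assign a mass to each node, so that different nodes can hold $z_p$ with very different amplitudes.

Give the edges of $G$ non-negative weights such that the edges of positive weight connect all of the nodes. Let $L$ be the corresponding Laplacian matrix plus $\delta_1\delta_1\trp$. Then
\begin{equation}
\label{L}
0<L\le2\,\diag(L_{11},\ldots,L_{NN}),\qquad L\one=\delta_1.
\end{equation}
Choose masses $m_j\ge2L_{jj}$, and let $M=\diag(m_1,\ldots,m_N)$ and $\Psi=M^{-1/2}LM^{-1/2}$. For a given $\gamma>0$, define
\begin{align}
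\mathcal{H}_o&=\half q\trp\Psi q+\frac14p\trp p,\nonumber\\
\mathcal{H}_c&=-\sqrt{\gamma/m_1}\,z_pq_1,\qquad
z_{oi}=\frac{q_i}{\sqrt{\gamma m_i}}.\label{design}
\end{align}

\begin{lemma}
\label{L1}
The observer (\ref{design}) is admissible and has back-action $\gamma$. If $\Gamma=\max_i\|L^{-1}\delta_i\|_M$, then for all $i$ and $T$,
\[
\|y_i(T)\|\le\Gamma/\sqrt\gamma,\qquad|y_i(T)\trp v|\le\Gamma/\sqrt2.
\]
\end{lemma}

\begin{proof}
By (\ref{L}), $0<\Psi\le I$ and so $0<R_o\le I$. The vectors $b$, $c_i$ and $v$ have no momentum components, and we identify them with their position components. Then
\[
v=\sqrt\gamma M^{1/2}\one,\qquad
\Psi^{-1}c_i=\gamma^{-1/2}M^{1/2}L^{-1}\delta_i.
\]
This gives (\ref{cons}), $b\trp v=\gamma$ and $\|\Psi^{-1}c_i\|\le\Gamma/\sqrt\gamma$.

The free observer dynamics are $\dot q=p$, $\dot p=-\Omega^2q$, where $\Omega=(2\Psi)^{1/2}$. Hence, the position and momentum components of $y_i(T)$ are
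\[
\Omega^{-1}\sin(\Omega T)c_i,\qquad\Omega^{-2}(I-\cos(\Omega T))c_i.
\]
Each eigenvalue $\omega$ of $\Omega$ has $\omega^2\le2$. Thus for all real $\phi$,
\[
\omega^2\sin^2\phi+(1-\cos\phi)^2\le4-(1+\cos\phi)^2\le4.
\]
Diagonalizing $\Omega$, we obtain $\|y_i(T)\|\le2\|\Omega^{-2}c_i\|=\|\Psi^{-1}c_i\|$. Finally, $\|\Omega v\|^2=2\gamma$ and therefore
\[
|y_i(T)\trp v|\le\|\Omega^{-2}c_i\|\,\|\Omega v\|\le\Gamma/\sqrt2.
\]
\end{proof}

It remains to make $\Gamma$ small. We will put all of the weight on a spanning tree rooted at node $1$. For such a tree, $D(j)$ denotes the set consisting of $j$ and its descendants. A non-empty set of nodes is an {\em antichain} if it contains at most one node of each path to the root. The sets $D(j)$, for $j$ in an antichain, are disjoint.

\begin{lemma}
\label{L2}
There is a spanning tree of $G$ and a partition of $\{2,\ldots,N\}$ into antichains $Z_1,Z_2,\ldots$ such that
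\[
\sigma:=\sum_a|Z_a|^{1/4}\le4S(G).
\]
\end{lemma}

\begin{proof}
Let $\bar k=\lfloor\log_2\Delta\rfloor$ and $V_{\bar k+1}=\{1\}$. We grow the tree through node sets $V_{\bar k+1}\subseteq\cdots\subseteq V_0$ such that every node is at distance less than $2^k$ from $V_k$. This property holds for $k=\bar k+1$.

Suppose that $V_{k+1}$ has been constructed. Let each node outside $V_{k+1}$ point to one neighbor which is closer to $V_{k+1}$. Let $X_k$ be a maximal $2^k$-separated subset of the possibly empty set $\{j:d(j,V_{k+1})\ge2^k\}$. From each node of $X_k$, follow the pointers until $V_{k+1}$ is reached. Add the nodes on these paths to $V_{k+1}$ to form $V_k$, and take the parent of each new node to be the node to which it points. By maximality, every node is at distance less than $2^k$ from $V_{k+1}\cup X_k\subseteq V_k$. In particular, $V_0$ contains all of the nodes.

For $0\le k\le\bar k$ and $1\le l<2^{k+1}$, let
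\[
Z_{k,l}=\{j\in V_k\setminus V_{k+1}:d(j,V_{k+1})=l\}.
\]
The non-empty sets of this form partition $\{2,\ldots,N\}$. Passing from a node of $Z_{k,l}$ to its parent leads either to $Z_{k,l-1}$ or into $V_{k+1}$. Hence these sets are antichains. Each of the $|X_k|$ paths meets $Z_{k,l}$ at most once, and so $|Z_{k,l}|\le P(2^k)$. Therefore,
\[
\sigma\le P(1)^{1/4}+\sum_{k=1}^{\bar k}2^{k+1}P(2^k)^{1/4}.
\]
The $k$th term of the sum is at most $4\sum_{2^{k-1}<r\le2^k}P(r)^{1/4}$, and the result follows.
\end{proof}

Fix this tree and note that $\sigma\ge1$. For $j\in Z_a$, we give the edge from $j$ to its parent the weight $\mu_j>0$ defined by
\begin{equation}
\label{mu}
\mu_j=|Z_a|^{-1/4}\sqrt{U_j},\qquad U_j=\sum_{l\in D(j)}\mu_l.
\end{equation}
Once the weights of the descendants of $j$ are known, (\ref{mu}) is a quadratic equation for $\mu_j$ with exactly one positive root. The weights can thus be computed in one pass, starting at the leaves. All other edges have weight zero, and the masses are
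\begin{equation}
\label{mass}
m_1=2L_{11}+\sigma^2,\qquad m_j=2L_{jj}\quad(j\ne1).
\end{equation}

We first bound the total weight $U=\sum_{j\ne1}\mu_j$. Since $Z_a$ is an antichain, $\sum_{j\in Z_a}U_j\le U$. The Cauchy-Schwarz inequality then gives
\[
U=\sum_a|Z_a|^{-1/4}\sum_{j\in Z_a}\sqrt{U_j}\le\sigma\sqrt U,
\]
so that $U\le\sigma^2$. Let $\one_{D(j)}$ be the indicator vector of $D(j)$. Each edge weight contributes to two diagonal entries of $L$, and hence
\[
\|\one\|_M^2=4U+2+\sigma^2\le9\sigma^2,\quad
\|\one_{D(j)}\|_M^2\le4U_j
\]
for $j\ne1$.

If $j'$ is the parent of $j$, then $L\one_{D(j)}=\mu_j(\delta_j-\delta_{j'})$. Summing along the path from $i$ to the root and using $L\one=\delta_1$, we find that
\[
L^{-1}\delta_i=\one+\sum_{j\ne1:\,i\in D(j)}\mu_j^{-1}\one_{D(j)}.
\]
By (\ref{mu}), a term with $j\in Z_a$ has $M$-norm at most $2|Z_a|^{1/4}$. The path meets each antichain at most once, and so
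\[
\Gamma\le3\sigma+2\sigma\le20S(G).
\]

Finally, (\ref{mu}) and $U_j\ge\mu_j$ imply $\mu_j\ge|Z_a|^{-1/2}\ge\sigma^{-2}$. Thus every mass is at least $\sigma^{-2}$, while $m_1\ge\sigma^2$. For $\gamma=\sigma^2$, it follows from (\ref{design}) that $\|b\|\le1$ and $\|c_i\|\le1$. Together with Lemma \ref{L1}, these estimates prove our first result.

\begin{theorem}
\label{T1}
Suppose that $A_p=0$, $G$ is connected and $\gamma>0$. Then (\ref{design}), (\ref{mu}), (\ref{mass}) define an admissible observer on $G$ with one oscillator per node and back-action $\gamma$. For all $i$ and all $T>0$,
\[
\|y_i(T)\|\le\frac{20S(G)}{\sqrt\gamma},\qquad|y_i(T)\trp v|\le15S(G).
\]
In particular, if $\gamma\ge1$ then
\[
\varepsilon(T)\le\frac{25S(G)}{T}\quad\mbox{for all }T>0.
\]
The choice $\gamma=1$ gives $K(G)\le25S(G)$. The choice $\gamma=\sigma^2$ gives the same error bound with $\|b\|\le1$ and $\|c_i\|\le1$ for all $i$.
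\end{theorem}

\begin{remark}
All of the oscillators except the first have the Hamiltonian matrix $\half I$, and only positions are coupled. The plant enters only through the fact that $z_p$ is conserved. Hence, the construction also applies to the qubit plant of \cite{PET15b}.
\end{remark}

\section{Limits on the Rate of Time Averaged Consensus}
We now consider an arbitrary admissible observer on $G$. It may have many oscillators at each node and may couple any of their quadratures. Let
\[
W=\max_i\|R_o^{-1}c_i\|.
\]
By (\ref{cons}), $W>0$ and $\gamma>0$. By (\ref{y}) and Remark \ref{R1}, the mean of $y_i(T)$ over $0\le T\le\tau$ tends to $-\half\Theta R_o^{-1}c_i$ as $\tau\to\infty$. Thus, at a node where the maximum $W$ is attained,
\begin{equation}
\label{W}
\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\|y_i(T)\|dT\ge\frac W2.
\end{equation}

The idea is that a node can have little noise only if a large signal amplitude is present in the balls around it, while the back-action limits the total amplitude available. We write
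\begin{align*}
\mathcal{B}(i,\rho)&=\{j:d(i,j)\le\rho\},\\
\mathcal{A}(i,h)&=\{j:h\le d(i,j)\le2h\},
\end{align*}
and $|x|_X$ denotes the Euclidean norm of the part of a real vector $x$ belonging to the nodes in $X$.

\begin{lemma}
\label{L3}
Let $\lambda\ge0$, $Q=R_o+\lambda I$, $u=Q^{-1}b$ and $w=Q^{-1}c_i$. If $h$ is a positive integer with $d(i,1)\ge3h$, then
\[
2h^2|c_i\trp u|\le|u|_{\mathcal{B}(i,3h)}\,|w|_{\mathcal{A}(i,h)}.
\]
\end{lemma}

\begin{proof}
For a real vector $x$, let $x_n$ be its orthogonal projection onto the layer of nodes at distance $n$ from $i$. Given real numbers $f_n$, define $Fx=\sum_nf_nx_n$. The matrix $Q$ couples only equal or consecutive layers. Hence, the identity $2f_nf_l=f_n^2+f_l^2-(f_n-f_l)^2$ gives the localization formula
\begin{align}
(Fx)\trp QFx={}&x\trp F^2Qx\nonumber\\
&-\sum_n(f_{n+1}-f_n)^2x_n\trp R_ox_{n+1}.\label{IMS}
\end{align}
Since $\|R_o-\half I\|\le\half$ and $x_n\trp x_{n+1}=0$, we also have
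\[
|x_n\trp R_ox_{n+1}|\le\tfrac14(\|x_n\|^2+\|x_{n+1}\|^2).
\]

Take $f_n=1$ for $n\le2h$ and $f_n=0$ for $n\ge3h$. Define $\tilde F$ in the same way as $F$, with $\tilde f_n=0$ for $n\le h$ and $\tilde f_n=1$ for $n\ge2h$. Interpolate both sequences linearly. Then $F^2Qu=F^2b=0$ and $\tilde F^2Qw=\tilde F^2c_i=0$, so (\ref{IMS}) yields
\begin{align}
(Fu)\trp QFu&\le|u|_{\mathcal{B}(i,3h)}^2/(2h^2),\nonumber\\
(\tilde Fw)\trp Q\tilde Fw&\le|w|_{\mathcal{A}(i,h)}^2/(2h^2).\label{cacc}
\end{align}
The vector $(I-\tilde F)w$ is supported on the layers $n<2h$. Therefore, $Q(I-\tilde F)w$ is supported where $f_n=1$, and
\[
(Fu)\trp Q(I-\tilde F)w=b\trp(I-\tilde F)w=0.
\]
It follows that
\[
c_i\trp u=(Fu)\trp Qw=(Fu)\trp Q\tilde Fw.
\]
The lemma now follows from (\ref{cacc}) and the Cauchy-Schwarz inequality for the inner product defined by $Q>0$.
\end{proof}

We apply this lemma with
\[
\lambda=\frac1{\gamma W^2},\quad u=Q^{-1}b,\quad w_i=Q^{-1}c_i.
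\]
Diagonalizing $R_o$ and using $(x+\lambda)^2\ge4\lambda x$, we obtain
\begin{equation}
\label{u}
\|w_i\|\le W,\qquad\|u\|\le\sqrt{\frac{\gamma}{4\lambda}}=\frac{\gamma W}2.
\end{equation}
Also, $Q^{-1}=R_o^{-1}-\lambda R_o^{-1}Q^{-1}$ and (\ref{cons}) give
\[
c_i\trp u=1-\lambda(R_o^{-1}c_i)\trp u\ge1-\lambda W\|u\|\ge\half.
\]
Since $R_o\le I$, we have $\|c_i\|\le W$. Hence $|u|_{\{i\}}\ge1/(2W)$ for every $i$. Furthermore, Lemma \ref{L3} shows that
\begin{equation}
\label{local}
|u|_{\mathcal{B}(i,3h)}\,|w_i|_{\mathcal{A}(i,h)}\ge h^2
\quad\mbox{if }d(i,1)\ge3h\ge3.
\end{equation}

Now fix $1\le r\le\Delta$ and an $r$-separated set of size $P(r)\ge2$. Let $h=\lfloor(r-1)/6\rfloor$. The balls $\mathcal{B}(i,3h)$ centered on this set are disjoint, so at least $P(r)/2$ of them do not contain node $1$. Each of these satisfies
\[
|u|_{\mathcal{B}(i,3h)}\ge\frac{r^2}{144W}.
\]
For $r\ge7$, this follows from (\ref{u}), (\ref{local}) and $h\ge r/12$. For $r\le6$, it follows from $|u|_{\{i\}}\ge1/(2W)$. Summing the squares gives
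\[
\frac{P(r)}2\,\frac{r^4}{144^2W^2}\le\|u\|^2\le\frac{\gamma^2W^2}4.
\]
That is, $r^4P(r)\le10368\gamma^2W^4$ for every $r$, and so $s(G)\le10.1\sqrt\gamma\,W$. In view of (\ref{W}), we arrive at the following converse to Theorem \ref{T1}.

\begin{theorem}
\label{T2}
Suppose that $A_p=0$ and $G$ is connected. Every admissible observer on $G$ with back-action $\gamma$ has a node $i$ at which
\[
\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\|y_i(T)\|dT\ge\frac{s(G)}{21\sqrt\gamma}.
\]
Consequently, $\limsup_{T\to\infty}T\varepsilon(T)\ge s(G)/(21\sqrt\gamma)$ and $K(G)\ge s(G)/21$.
\end{theorem}

\begin{remark}
Theorems \ref{T1} and \ref{T2} prove (\ref{main}). By (\ref{sS}), they also show that, for each $\gamma>0$, the noise coefficient $\sup_{i,T}\|y_i(T)\|$ of our observer is optimal to within a factor $420(1+\ln\Delta)$. Theorem \ref{T2} concerns long averaging times, and it does not exclude a small error at particular values of $T$.
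\end{remark}

We next drop the restriction on $\gamma$ and assume instead that $\|b\|\le1$ and $\|c_i\|\le1$. The coefficient of $z_p$ in $x_o(t)$ is
\[
\xi(t)=-2\int_0^te^{A_o\tau}\Theta b\,d\tau.
\]
If $\bar\xi$ is its mean over $[0,T]$, then $\varepsilon(T)\ge\max_i|c_i\trp\bar\xi-1|$.

By Remark \ref{R1}, $\|R_o\xi(t)\|\le\|R_o^{1/2}\xi(t)\|\le2t$. Since $\dot\xi=2\Theta(R_o\xi-b)$, this gives $\|\xi(t)\|\le2t^2+2t$. The $c_i$ have disjoint supports, and hence
\[
\min_i|c_i\trp\bar\xi|\le\frac{\|\bar\xi\|}{\sqrt N}\le\frac{\frac23T^2+T}{\sqrt N}.
\]
This is less than $\half$ when $T\le N^{1/4}/3$.

The diameter enters through a standard propagation estimate of Lieb-Robinson type \cite{LR72}. Choose $i$ with $l=d(i,1)\ge\Delta/2$. Then $c_i\trp A_o^n\Theta b=0$ for $n<l$, and $\|A_o\|\le2$. For $t\le\Delta/24$, the bound $k!\ge(k/e)^k$ gives
\[
|c_i\trp\xi(t)|\le\sum_{k>l}\frac{(2t)^k}{k!}\le\sum_{k\ge2}\left(\frac e6\right)^k<\half.
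\]
These two estimates yield the next theorem.

\begin{theorem}
\label{T3}
Suppose that $A_p=0$ and $G$ is connected. Every admissible observer on $G$ with $\|b\|\le1$ and $\|c_i\|\le1$ for all $i$ satisfies
\[
\varepsilon(T)\ge\half\quad\mbox{for }0<T\le\max\left\{\frac\Delta{24},\frac{N^{1/4}}3\right\}.
\]
\end{theorem}

\begin{remark}
\label{R4}
The observer of Theorem \ref{T1} with $\gamma=\sigma^2$ meets these constraints and has $\varepsilon(T)<\half$ for all $T>50S(G)$. Thus, on any family of graphs with $S(G)=O(\Delta+N^{1/4})$, it reaches this accuracy in a time of optimal order.
\end{remark}

\section{Illustrative Examples}
We now evaluate the bounds for some families of graphs. The notation $\asymp$ means equality up to positive factors depending only on the family. Let $V(\rho)=\min_i|\mathcal{B}(i,\rho)|$. Counting the nodes in disjoint balls gives
\begin{equation}
\label{vol}
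P(r)\le N/V(\lceil r/2\rceil-1).
\end{equation}

{\em The earlier observers.} Consider the designs of \cite{PET15,PET15b}, with the plant coupled to node $1$ and $R_o\le I$. For some non-zero $\alpha\in\rbb^2$, they have $c_i=\delta_i\otimes\alpha$, $b=\mu_1\delta_1\otimes\alpha$ and $R_o(f\otimes\alpha)=(\tilde Lf)\otimes\alpha$. Here, $\tilde L$ is a weighted Laplacian plus $\tilde\mu_1\delta_1\delta_1\trp$, where $\tilde\mu_1=\mu_1\|\alpha\|^2$. The condition $R_o\le I$ forces $\tilde\mu_1$ and all of the edge weights to be at most one. From $\tilde L\one=\tilde\mu_1\delta_1$, we get $\gamma=\mu_1$ and $\gamma W^2\ge N/\tilde\mu_1\ge N$. Hence by (\ref{W}), for every graph and every tuning with $\gamma\le1$,
\begin{equation}
\label{old}
\limsup_{T\to\infty}T\varepsilon(T)\ge\half\sqrt N.
\end{equation}
For the chain of \cite{PET15}, $\alpha=C_p\trp$ and the $j$th entry of $\tilde L^{-1}\delta_N$ is a sum of $j$ reciprocal weights. This entry is at least $j$, so the left side of (\ref{old}) is at least $\frac14\|C_p\|N^{3/2}$. For a fixed plant, the optimal order on the chain is $N$; see Theorem \ref{T4} below.

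{\em Rapidly growing graphs.} Suppose that $V(\rho)\ge a(\rho+1)^\kappa$ for all integers $0\le\rho\le\Delta/2$, where $a>0$ and $\kappa>4$ are fixed. Then (\ref{vol}) gives $S(G)=O(N^{1/4})$, and so
\[
K(G)\asymp N^{1/4}.
\]
This applies to complete graphs, stars, complete binary trees, hypercubes and bounded degree expander families. On these graphs, Theorem \ref{T1} improves quadratically on (\ref{old}) and is optimal up to a constant.

{\em The slowest graphs.} On any connected graph, $V(\rho)\ge\rho+1$ for integers $\rho\le\Delta$. Thus $P(r)\le2N/r$ and
\[
K(G)=O(N^{1/4}\Delta^{3/4}).
\]
This order is attained by $k\ge2$ paths of length $l$ joined at a common end, since then $N=kl+1$, $\Delta=2l$ and $P(\Delta)\ge k$. For $k=l^3$, we obtain $K(G)\asymp N^{7/16}$ although $\Delta\asymp N^{1/4}$. Therefore, $K(G)$ can be much larger than $\Delta+N^{1/4}$.

{\em Lattices.} Let $G$ be the nearest neighbor lattice $\{1,\ldots,n\}^k$, with $k$ fixed, $n\ge3$ and node $1$ at the corner $(1,\ldots,1)$. By (\ref{vol}), $P(r)=O((n/r)^k)$ for $r\le\Delta$. Hence $S(G)=O(n)$ for $k\le3$ and $S(G)=O(n^{k/4})$ for $k\ge5$. By (\ref{sS}), these orders are sharp, and Remark \ref{R4} also applies.

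For $k=4$, (\ref{main}) leaves a logarithmic gap, which we now close. For the lower bound, take an admissible observer with $\gamma\le1$. By symmetry, at least half of the nodes have $d(i,1)\ge n$. Let $h$ run over the numbers $1,4,16,\ldots$ which do not exceed $n/3$. The sets $\mathcal{A}(i,h)$ are then disjoint, so at each such node (\ref{u}) and (\ref{local}) give
\[
W^2\ge\sum_hh^4/|u|_{\mathcal{B}(i,3h)}^2.
\]
Each node lies in at most $(7h)^4$ balls of radius $3h$. The mean of $|u|_{\mathcal{B}(i,3h)}^2$ over the chosen nodes is thus at most $2(7h)^4\|u\|^2/n^4$. By the convexity of $1/x$,
\[
W^2\|u\|^2\ge\sum_h\frac{n^4}{2\cdot7^4}\asymp n^4\ln n.
\]
Since $\|u\|\le W/2$, it follows from (\ref{W}) that $K(G)$ is at least of order $n(\ln n)^{1/4}$.

For the upper bound, we use Lemma \ref{L1} with different weights. Let $\nu(1)=n$ and $\nu(x)=1$ for $2\le x\le n$. For a node $j=(j_1,\ldots,j_4)$, let $\pi(j)=\prod_a\nu(j_a)$, and let $\Pi=\diag(\pi(j))$. Let $L_0$ be the Laplacian in which an edge at $j$ in direction $a$ has weight $\prod_{a'\ne a}\nu(j_{a'})$. We take
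\[
L=\eta L_0+\delta_1\delta_1\trp,\quad M=18\eta\Pi,\quad\eta=\frac{\sqrt{\ln n}}{n^2}.
\]
Since $(L_0)_{jj}\le8\pi(j)$ and $\eta\pi(1)=\eta n^4\ge1$, we have $m_j\ge2L_{jj}$.

The matrix $\Pi^{-1}L_0$ is the Kronecker sum of four copies of the path Laplacian multiplied on the left by $\diag(\nu)^{-1}$. For a function $g$ on the path, let $E(g)=\sum_x(g(x+1)-g(x))^2$. Then
\[
\sum_x\nu(x)(g(x)-g(1))^2\le n^2E(g),
\]
so the non-zero eigenvalues for the path lie in $[n^{-2},4]$. If $\sum_x\nu(x)g(x)^2=1$, then $\min_xg(x)^2\le1/n$. Summing the differences of $g^2$ then gives $g(x)^2\le1/n+2\sqrt{E(g)}$ for every $x$. Apply this to the normalization of $\sum\psi(x)\psi$, where the sum is over the $\nu$-orthonormal eigenvectors $\psi$ with eigenvalue at most $\Lambda$. The result is $\sum\psi(x)^2\le1/n+2\sqrt\Lambda$.

Taking products, the $\Pi$-orthonormal eigenvectors $\varphi_l$ of $\Pi^{-1}L_0$, with eigenvalues $\lambda_l$, satisfy
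\[
\sum_{\lambda_l\le\Lambda}\varphi_l(j)^2\le81\Lambda^2\quad\mbox{for }\Lambda\ge n^{-2}.
\]
The non-zero $\lambda_l$ lie in $[n^{-2},16]$. Splitting this interval dyadically shows that $\sum_{\lambda_l>0}\lambda_l^{-2}\varphi_l(j)^2=O(\ln n)$, uniformly in $j$. Therefore, the vector
\[
f=\sum_{\lambda_l>0}\lambda_l^{-1}(\varphi_l(i)-\varphi_l(1))\varphi_l
\]
has $\|f\|_\Pi^2=O(\ln n)$. It solves $L_0f=\delta_i-\delta_1$, and so
\[
L^{-1}\delta_i=\one+\eta^{-1}(f-f(1)\one).
\]
Now $\|\one\|_\Pi\le4n^2$ and $|f(1)|\le\|f\|_\Pi/n^2$. Hence,
\begin{align*}
\|L^{-1}\delta_i\|_M&\le\sqrt{18\eta}\left(4n^2+5\eta^{-1}\|f\|_\Pi\right)\\
&=O(n(\ln n)^{1/4}).
\end{align*}
Lemma \ref{L1} with $\gamma=1$ gives the matching upper bound, and the lattice results can be summarized as follows.

\begin{theorem}
\label{T4}
Suppose that $A_p=0$ and the plant is coupled to a corner of the lattice $G=\{1,\ldots,n\}^k$, where $k$ is fixed and $n\ge3$. Then
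\[
K(G)\asymp\left\{\begin{array}{ll}
n,&k=1,2,3,\\
n(\ln n)^{1/4},&k=4,\\
n^{k/4},&k\ge5.
\end{array}\right.
\]
\end{theorem}

\begin{remark}
For $k=4$, we have $s(G)\asymp n$ and $S(G)\asymp n\ln n$. Hence, neither side of (\ref{main}) gives the exact order of $K(G)$ for all graphs.
\end{remark}

\section{Conclusions}
For a plant with zero Hamiltonian coupled to one node of a connected graph, we have strengthened the convergence theorem of \cite{PET15} to an explicit rate which is nearly optimal among normalized positive energy linear observers. The packing numbers of the graph determine the best coefficient to within a logarithm of the diameter. For lattices, rapidly growing graphs and the slowest graphs, its exact order has been found. The exact order for a general graph, and the case of a plant coupled to several nodes, remain open.

\end{document}
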